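# ADDITIVE SPLITTING ITERATIONS OF OPTIMAL ORDER FOR REAL SYSTEMS UNDER TRAUB'S DOMINANCE CONDITION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how far the convergence rate of Traub's Parallel Gauss iteration can be improved, and whether a factorization is needed to attain it.

Let $A$ be a real matrix with unit diagonal and $d$ symmetrically placed pairs of off-diagonals. Let their entries be bounded in modulus by numbers $s_i,t_i\ge\kappa>0$ with $\sum(s_i+t_i)=1-\delta$, $0<\delta\le\frac12$. Put $\eta=\sum|s_i-t_i|/(1-\delta)$ and $\nu=\delta^{-1/2}+\eta/\delta$. We construct a polynomial iteration, with coefficients fixed in advance, which gains $b$ bits in the maximum norm in $Cb\nu$ steps of exact arithmetic. The constant depends only on $d$ and $\kappa$. Nothing is assumed about symmetry, signs, or the spectrum. If $\eta=0$, the iteration is Jacobi over-relaxation with a cycle of positive parameters.

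For each choice of the bounds there are grid systems on which every deterministic nearest neighbor algorithm needs $b\nu/6-1$ steps. Thus the order of Parallel Gauss is optimal for such algorithms, and additive splitting attains it in every dimension. For complex tridiagonal matrices with $\eta=0$, by contrast, no fixed polynomial iteration has a better worst case than Jacobi.

The main tool is a resolvent estimate. When $\eta=0$, it confines the eigenvalues of the normalized Jacobi matrix to a cusp near the point 1.

## TABLE OF CONTENTS

1. Introduction
2. Dominated Systems and the Cyclic JOR Algorithm
3. Analysis of the Resolvent
4. Analysis of the Polynomial Iterations
5. Lower Bounds
6. Comparison of the Algorithms

## 1. INTRODUCTION

We consider iterations for $A\underline u=\underline v$ in which each step combines only neighboring components.

Traub [73] treats tridiagonal $A$ with unit diagonal. His hypothesis is $s+t<1$, where $s$ and $t$ are the largest moduli on the two off-diagonals. His Parallel Gauss iteration computes an LR factorization by fixed point iteration and then solves the two bidiagonal systems in the same way. If $s=t=(1-\delta)/2$, it gains a bit every $O(\delta^{-1/2})$ steps, while Jacobi needs order $\delta^{-1}$. On a symmetric model problem he proves that no fixed relaxation parameter improves Jacobi. He finds multiplicative splitting much better than his additive splittings when $\delta$ is small.

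On that model problem the gap can be closed with Chebyshev parameters (Young [54]). However, Traub's analysis of Parallel Gauss covers nonsymmetric matrices whose signs and magnitudes vary arbitrarily from row to row. The Jacobi matrix may then be far from normal, and it may have eigenvalues near $\pm i$, where Chebyshev iteration diverges. This leaves three questions.

1. Can additive splitting match Parallel Gauss on Traub's whole class?
2. Does the same rate hold, under the same kind of hypothesis, for band matrices and for the block tridiagonal systems of two or more space dimensions?
3. Can a nearest neighbor algorithm have a rate of better order?

For real matrices with a fixed number of diagonals, whose bounds stay away from zero, the answers are yes, yes, and no. For complex matrices and fixed polynomial iterations the first answer is no.

The best earlier estimates known to us for polynomial iterations on this class come from the numerical range. When $s=t$, the numerical range of the normalized Jacobi matrix lies in the square with vertices $\pm1,\pm i$. Sign matrices already fill this square in the limit (Chandler-Wilde, Chonchaiya and Lindner [13]). Polynomial approximation on the square, with the theorem of Crouzeix and Palencia [17], gives $O(\delta^{-2/3})$ steps per bit in the Euclidean norm. For tridiagonal sign matrices Hagger [16] obtains a smaller spectral enclosure. It still has a corner, of opening $\pi/3$, which corresponds to the exponent $3/5$. The relation between angles and exponents is developed by Chen et al. [26].

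It is known that a cusp permits the exponent $1/2$; see Cowal, Marshall and Pollock [25]. There the cusp is a hypothesis on the spectrum. We deduce a cusp, with resolvent bounds in the maximum norm, from the sizes of the entries and the fact that they are real.

Other algorithms use more than products with $A$. Heller, Stevenson and Traub [76] accelerate Parallel Gauss. Truncated cyclic reduction (Heller [76]) takes far fewer steps on tridiagonal systems by communicating over long distances. If products with $A^T$ are allowed, one can precondition by the symmetric part (Concus and Golub [76], Widlund [78]) and use an inner Chebyshev iteration. This is another route to a square root rate, but it gives no bound for JOR or GMRES applied to $A$.

The paper is arranged as follows. Section 2 defines the class of systems and the Cyclic JOR algorithm. The class also allows bounds that vary from row to row, provided the bounds are symmetric and stay away from zero. Theorem 3.3 is the resolvent estimate. Theorems 4.2–4.4 give the upper bounds, which are our main results. Section 5 contains the matching lower bound and two examples showing that hypotheses cannot be dropped; these use standard arguments. Section 6 compares the algorithms.

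## 2. DOMINATED SYSTEMS AND THE CYCLIC JOR ALGORITHM

We index the unknowns by lattice points. Matrices specified by their diagonals are reduced to this case in Theorem 4.4.

Fix $d\ge1$ and $\kappa>0$. The letters $c,C$ denote positive constants that depend only on $d,\kappa$ and may change from line to line. We write $\|\cdot\|$ for the maximum norm and the induced matrix norm. For points of $\mathbb R^d$ let $|x|=\sum|x_i|$. For lattice points, $x\sim y$ means $|x-y|=1$. Sums over $x\sim y$ run over ordered pairs.

A *majorant* is a non-negative matrix $P$ on $\mathbb Z^d$, with unit row sums, such that

$$P_{xy}=0\ \text{ if }|x-y|>1,\qquad P_{xy}\ge\kappa\ \text{ if }x\sim y,$$

and such that one of the following holds.

- (T) $P_{xy}$ depends only on $y-x$.
- (S) $P$ is symmetric.

In either case $P^T$ is also a majorant. The *drift* of $P$ is $\sum_i|P_{0,e_i}-P_{e_i,0}|$, where the $e_i$ are the unit vectors. It vanishes in case (S).

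For $0\le\eta\le1$, let $\mathcal B(\eta)$ consist of all **real** matrices $B$, indexed by a finite set $\Omega\subset\mathbb Z^d$, such that

$$|B_{xy}|\le P_{xy} \tag{2.1}$$

for some majorant of drift at most $\eta$. The lower bound $\kappa$ is imposed only on $P$. Entries of $B$ may vanish, and $B$ need not be symmetric in case (S). The class is closed under transposition. We extend $B$, and vectors on $\Omega$, by zero.

Our systems have the form

$$A=I-(1-\delta)B,\qquad B\in\mathcal B(\eta),\qquad 0<\delta\le\tfrac12. \tag{2.2}$$

Traub's hypothesis is case (T) with $d=1$ and $P_{00}=0$. Define

$$z_*=\frac1{1-\delta},\qquad \nu=\frac1{\sqrt\delta}+\frac\eta\delta. \tag{2.3}$$

Let $r$ be a polynomial with $r(z_*)=1$. Write $1-r(z)=(1-z/z_*)\hat r(z)$. The *polynomial iteration*

$$\underline u\leftarrow\underline u+\hat r(B)(\underline v-A\underline u)$$

multiplies the error by $r(B)$. By Horner's rule it costs $\deg r$ steps, each consisting of one product with $A$ and a few vector operations. With one processor per unknown, a step takes constant time.

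Let $T_k$ be the Chebyshev polynomial of degree $k$. For $N=2^J$ define

$$q_N(z)=\Big(\frac{1+z}2\Big)^{LN}\prod_{j=0}^JT_{2^j}(z)^{\,d+4+m_j},\qquad m_j=\big\lceil N2^{-j(1+\alpha)}\big\rceil. \tag{2.4}$$

The number $\alpha>0$ and the integer $L$ depend only on $d,\kappa$. They are chosen in Theorems 3.3 and 4.1. The degree of $q_N$ is at most $CN$, and its zeros lie in $[-1,1)$. It increases on $[1,\infty)$, and

$$q_N(1+\sigma)\ge T_N(1+\sigma)\ge1+N^2\sigma,\qquad\sigma\ge0. \tag{2.5}$$

**Cyclic JOR**

Let $\zeta_1,\dots,\zeta_n$ be the zeros of $q_N$, with multiplicity. One cycle is

$$\underline u^{(i)}=\underline u^{(i-1)}+\omega_i\big(\underline v-A\underline u^{(i-1)}\big),\qquad\omega_i=\frac1{1-(1-\delta)\zeta_i}>0,\qquad i=1,\dots,n.$$

Since $I-\omega_iA=(B-\zeta_iI)/(z_*-\zeta_i)$, a cycle multiplies the error by $q_N(B)/q_N(z_*)$.

## 3. ANALYSIS OF THE RESOLVENT

Theorem 3.1 collects standard facts about random walks. Theorem 3.2 shows that if a complex vector is nearly fixed by $B$, then its values at neighboring points span a small area in the plane. Theorem 3.3 converts this into a resolvent estimate.

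Throughout this section $B\in\mathcal B(\eta)$ has majorant $P$, and

$$Q=\tfrac12(I+P),\qquad H=\tfrac12(I+B).$$

Then $|H^n_{xy}|\le Q^n_{xy}$, and telescoping gives

$$\|\psi-H^n\psi\|\le n\|\psi-B\psi\|. \tag{3.1}$$

We shall twice use an elementary fact about the binomial law with parameters $l,\frac12$. Its largest atom is at most $(l+1)^{-1/2}$, and by unimodality its $\ell^1$ distance from its unit translate is twice that atom.

**THEOREM 3.1.** There is $\mu\in\mathbb R^d$ with $|\mu|\le\eta$ such that, for $n\ge1$,

$$Q^n_{xy}\le Cn^{-d/2}, \tag{3.2}$$

$$\sum_yQ^n_{xy}\,|y-x-n\mu|^2\le Cn, \tag{3.3}$$

$$\sum_y|Q^n_{xy}-Q^n_{x'y}|\le\tfrac15\quad\text{if }n\ge C|x-x'|^2. \tag{3.4}$$

**PROOF.** In case (T) let $\mu$ be the mean step of $Q$. Then (3.3) is a variance bound.

We have $Q_{0,e_i}\ge\kappa/2$ and $Q_{00}\ge d\kappa/2$. Hence a step can be generated as follows. For each $i$, with probability $\kappa$ it has type $i$ and is uniform on $\{0,e_i\}$. Otherwise it is drawn from a leftover law. Condition on the types and on the leftover steps. The position is then a fixed vector plus a vector with independent binomial coordinates.

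By Hoeffding's inequality, each type occurs at least $\kappa n/2$ times, except with probability at most $de^{-\kappa^2n/2}$. The binomial fact gives (3.2). It also bounds the sum in (3.4) by $Cn^{-1/2}$ when $x\sim x'$, and the triangle inequality gives (3.4).

In case (S) take $\mu=0$. The weights $Q_{xy}$, $|x-y|\le1$, lie between $\kappa/2$ and 1. Volume doubling and the Poincaré inequality therefore hold by comparison with unit weights. For such weights Delmotte [99] proves Gaussian bounds and a parabolic Harnack inequality, with the resulting Hölder estimate:

$$Q^n_{xy}\le Cn^{-d/2}e^{-c|x-y|^2/n},\qquad|(Q^nf)_x-(Q^nf)_{x'}|\le C\Big(\frac{|x-x'|}{\sqrt n}\Big)^c\|f\|.$$

The first inequality gives (3.2) and (3.3). The second, with $f_y=\operatorname{sign}(Q^n_{xy}-Q^n_{x'y})$, gives (3.4). ∎

For complex numbers put $U\wedge U'=\operatorname{Im}(\bar UU')$. This signed area is antisymmetric and is bilinear over the reals.

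**THEOREM 3.2.** There is $a\in(0,\frac12]$, depending only on $d,\kappa$, with the following property. Let $\psi$ be a complex vector with

$$\|\psi\|\le1,\qquad\|\psi-B\psi\|\le\beta.$$

Then

$$|\psi_x\wedge\psi_y|\le C\beta^a,\qquad x\sim y.$$

**PROOF.** Let

$$K=\sup_{x\ne x'}\frac{|\psi_x\wedge\psi_{x'}|}{|x-x'|^{2a}}\le1.$$

Fix $x\ne x'$ and put $\ell=|x-x'|$. Choose $n\le C\ell^2$ so that (3.4) holds. Set

$$f_y=H^n_{xy},\qquad g_y=H^n_{x'y},\qquad w_y=\max(Q^n_{xy},Q^n_{x'y}).$$

All sums below run over the support of $w$. The mass $M=\sum w_y$ lies in $[1,1.1]$. Also $\sum f_y^2/w_y\le\sum|f_y|\le1$, and likewise for $g$.

Let $U=\sum f_y\psi_y$ and $U'=\sum g_y\psi_y$. Because $f$ and $g$ are real,

$$U\wedge U'=\tfrac12\sum_{y,y'}(f_yg_{y'}-f_{y'}g_y)\,\psi_y\wedge\psi_{y'}.$$

Lagrange's identity gives

$$\tfrac12\sum_{y,y'}\frac{(f_yg_{y'}-f_{y'}g_y)^2}{w_yw_{y'}}=\sum\frac{f_y^2}{w_y}\sum\frac{g_y^2}{w_y}-\Big(\sum\frac{f_yg_y}{w_y}\Big)^2\le1.$$

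Hence, by the Cauchy–Schwarz inequality,

$$|U\wedge U'|^2\le\tfrac12\sum_{y,y'}w_yw_{y'}(\psi_y\wedge\psi_{y'})^2\le\tfrac12K^2\sum_{y,y'}w_yw_{y'}|y-y'|^{4a}.$$

By (3.3), $\sum w_y|y-x-n\mu|^2\le C\ell^2$. Therefore $\sum w_yw_{y'}|y-y'|^2\le M^2C_0\ell^2$, with $C_0\ge1$ independent of $a$. Jensen's inequality now yields

$$|U\wedge U'|\le\frac{M}{\sqrt2}\,C_0^aK\ell^{2a}\le0.78\,C_0^aK\ell^{2a}.$$

Choose $a$ so small that $0.78\,C_0^a\le0.9$. By (3.1),

$$|\psi_x\wedge\psi_{x'}-U\wedge U'|\le2\min(1,n\beta)\le2(n\beta)^a\le C\beta^a\ell^{2a}.$$

Divide by $\ell^{2a}$ and take the supremum. We obtain $K\le0.9K+C\beta^a$, which proves the theorem. ∎

**COMMENT.** The values $\psi_x$ and $\psi_y$ need not be close, since $B$ may reverse signs at any edge. It is the area that contracts from one scale to the next, because of the factor $1/\sqrt2$.

**THEOREM 3.3.** There are $\alpha,\epsilon,\rho_0\in(0,\frac14]$, depending only on $d,\kappa$, with the following property. Let $\rho=|1-z|$ and $\tau=|\operatorname{Im}z|$ satisfy

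$$0<\rho\le\rho_0,\qquad\tau\ge\rho^{1+\alpha},\qquad\epsilon\tau\ge\eta\sqrt\rho. \tag{3.5}$$

Then $zI-B$ is invertible and

$$\|(zI-B)^{-1}\|\le C\rho^d/\tau^{d+1}. \tag{3.6}$$

**PROOF.** We combine Theorem 3.2 with weighted energy estimates of the Kato and Caccioppoli kind. Until $\epsilon$ is chosen, no constant depends on it.

Let $\|\psi\|=1$ and $\gamma=\|(zI-B)\psi\|$. Put $R=\rho/\tau\in[1,\rho^{-\alpha}]$. We must show that $\gamma\ge c\tau R^{-d}$, so we may assume $\gamma\le\rho$. Then $\|\psi-B\psi\|\le2\rho$. Translate so that $|\psi_0|=1$. Define

$$\lambda=\frac{\epsilon\tau}{\sqrt\rho},\quad w_x=e^{-\lambda|x|},\quad f_x=|\psi_x|,\quad S=\sum w_xf_x^2,\quad V=\sum w_x.$$

Then $\eta\le\lambda\le\sqrt\rho$ and $S\le V\le C\lambda^{-d}$.

*Step 1. A lower bound for $S$.* Take $n=\lfloor1/(4\rho)\rfloor\ge1/(8\rho)$. By (3.1), $\sum_yQ^n_{0y}f_y\ge\frac12$. Since $n|\mu|\le\rho^{-1/2}$, (3.3) shows that a ball $|y|\le C\rho^{-1/2}$ carries at least $\frac34$ of the mass of $Q^n_{0y}$.

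On this ball $\sum Q^n_{0y}f_y\ge\frac14$, and so $\sum Q^n_{0y}f_y^2\ge\frac1{16}$. Also $w_y\ge c$ there. By (3.2), $S\ge c\rho^{-d/2}$. Hence

$$V\le C\epsilon^{-d}R^dS. \tag{3.7}$$

It therefore suffices to derive a contradiction from

$$\gamma V\le\tfrac14\tau S. \tag{3.8}$$

*Step 2. Energy estimates.* For $x\sim y$ we have $|w_xP_{xy}-w_yP_{yx}|\le(\eta+e^\lambda-1)w_x\le3\lambda w_x$. Thus every finitely supported antisymmetric array $G$ satisfies

$$\Big|\sum_{x,y}w_xP_{xy}G_{xy}\Big|\le2\lambda\sum_{x\sim y}w_x|G_{xy}|. \tag{3.9}$$

Define

$$h_x=(Pf)_x-(1-\rho)f_x+\gamma,\qquad\mathcal E=\sum_{x,y}w_xP_{xy}(f_y-f_x)^2.$$

Since $(1-\rho)f_x\le|z|f_x\le(Pf)_x+\gamma$, we have $h_x\ge0$.

Use the identity $2f_x(f_y-f_x)=f_y^2-f_x^2-(f_y-f_x)^2$. Apply (3.9) to $G_{xy}=f_y^2-f_x^2$, followed by Cauchy–Schwarz and $P_{xy}\ge\kappa$. With (3.8) this gives

$$\sum w_xf_xh_x\le C\lambda\sqrt{S\mathcal E}-\tfrac12\mathcal E+2\rho S\le C\rho S-\tfrac14\mathcal E.$$

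The left side is non-negative. Hence

$$\sum w_xf_xh_x\le C\rho S,\qquad\mathcal E\le C\rho S. \tag{3.10}$$

Applying (3.9) to $G_{xy}=f_y-f_x$, we also get

$$\sum w_xh_x\le C\lambda\sqrt{V\mathcal E}+2\rho V\le C\rho V. \tag{3.11}$$

*Step 3. Estimates on an edge.* Write $\bar\psi_x\psi_y=X_{xy}+iW_{xy}$. Let $\chi_{xy}=1$ if $X_{xy}\ge0$, and $\chi_{xy}=-1$ otherwise. Then $\chi$ is symmetric and $W$ is antisymmetric. Put

$$\Delta_{xy}=P_{xy}-\chi_{xy}B_{xy}\in[0,2P_{xy}],$$

$$D_{xy}=P_{xy}f_xf_y-B_{xy}X_{xy}=P_{xy}(f_xf_y-|X_{xy}|)+\Delta_{xy}|X_{xy}|\ge0.$$

Multiply the $x$th component of $(zI-B)\psi$ by $\bar\psi_x$ and take real parts. This yields

$$\sum_yD_{xy}\le f_xh_x. \tag{3.12}$$

The second expression for $D_{xy}$ shows that, for $x\sim y$,

$$\Delta_{xy}f_xf_y\le2D_{xy},\qquad W_{xy}^2\le2f_xf_y(f_xf_y-|X_{xy}|)\le\frac2\kappa f_xf_yD_{xy}. \tag{3.13}$$

From (3.10), (3.12), (3.13) and Cauchy–Schwarz,

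$$\sum_{x\sim y}w_x|W_{xy}|\le C\sqrt\rho\,S. \tag{3.14}$$

Next let $E_{xy}=\Delta_{xy}|W_{xy}|$, and suppose $W_{xy}\ne0$. By (3.12), the first inequality of (3.13) gives $E_{xy}\le2h_x|W_{xy}|/f_y$. The second, with $x$ and $y$ exchanged, gives $W_{xy}^2\le(2/\kappa)f_y^2h_y$. Therefore $E_{xy}^2\le Ch_x^2h_y$.

Also $E_{xy}\le2|W_{xy}|\le C\rho^a$ by Theorem 3.2. Multiplying these two bounds and taking cube roots, we get $E_{xy}\le C\rho^{a/3}(h_x+h_y)$. By (3.11),

$$\sum_{x\sim y}w_xE_{xy}\le C\rho^{1+a/3}V. \tag{3.15}$$

*Step 4. The imaginary part.* Multiply the $x$th component of $(zI-B)\psi$ by $w_x\bar\psi_x$, sum, and take imaginary parts. Then

$$\tau S\le\Big|\sum_{x\sim y}w_xB_{xy}W_{xy}\Big|+\gamma V.$$

Substitute $B_{xy}=\chi_{xy}P_{xy}-\chi_{xy}\Delta_{xy}$. Bound the first part by (3.9), with $G_{xy}=\chi_{xy}W_{xy}$, and (3.14). Bound the second part by (3.15) and (3.7). With (3.8), the result is

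$$\tau S\le C_1\epsilon\tau S+C\epsilon^{-d}R^d\rho^{1+a/3}S+\tfrac14\tau S.$$

Fix $\epsilon$ so that $C_1\epsilon\le\frac14$, and put $\alpha=a/(6d+6)$. Then

$$1\le CR^{d+1}\rho^{a/3}\le C\rho^{a/6}.$$

This is false if $\rho_0$ is small enough. ∎

**COMMENT.** If $\eta=0$, every eigenvalue of $B$ within $\rho_0$ of 1 lies in the cusp $|\operatorname{Im}z|\le|1-z|^{1+\alpha}$.

The theorem cannot hold with $\alpha>\frac12$. To see this, take $d=1$ and constant off-diagonals $\frac12$ and $\frac12(1-\theta^2)$. Slowly truncated plane waves show that the resolvent at $z=\frac12\big(e^{i\theta}+(1-\theta^2)e^{-i\theta}\big)$ is unbounded as the size grows. At this point $\rho\sim\theta^2$ and $\tau\sim\theta^3/2$. We do not determine the best $\alpha$, since any positive value suffices below.

## 4. ANALYSIS OF THE POLYNOMIAL ITERATIONS

We first bound $q_N(B)$. Along the cusp, $T_N$ alone would grow exponentially. The repeated factors of lower degree in (2.4) cancel this growth while multiplying the total degree by only a constant. The device is in the spirit of the fast decreasing polynomials of Ivanov and Totik [90].

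**THEOREM 4.1.** There are $L,N_0,C_3$, depending only on $d,\kappa$, with the following property. Let

$$B\in\mathcal B(\eta),\qquad N=2^J\ge N_0,\qquad N\eta\le\epsilon/4.$$

Then

$$\|q_N(B)\|+N^2\|(I-B)q_N(B)\|\le C_3. \tag{4.1}$$

**PROOF.** Let $F$ be the product of the Chebyshev factors in (2.4). Choose $C_2$, independent of $N$, so that

$$\deg F\le2(d+4)N+\sum m_j2^j\le C_2N.$$

Fix $\rho_1\le\min(\rho_0,\frac18)$ with $\rho_1^\alpha\le\frac14$ and $C_2\rho_1^{\alpha/2}\le\frac1{40}$. Take $N_0>\rho_1^{-1/2}$.

Write $z=1-\rho e^{i\phi}$ with $|\phi|\le\pi$. For $N^{-2}\le\rho\le\rho_1$ define $\Phi(\rho)\in(0,\pi/6]$ by

$$\sin\Phi(\rho)=\rho^\alpha+\frac1{4N\sqrt\rho}.$$

For these $\rho$, condition (3.5) holds whenever $\Phi(\rho)\le|\phi|\le5\pi/6$. Let $\Gamma$ be the closed contour made of the following parts.

- $\Gamma_1$ is the arc $\rho=N^{-2}$, $\Phi\le|\phi|\le\pi$.
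- $\Gamma_2$ consists of the two curves $\phi=\pm\Phi(\rho)$, $N^{-2}\le\rho\le\rho_1$.
- $\Gamma_3$ consists of the two arcs $\rho=\rho_1$, $\Phi\le|\phi|\le\arccos(3\rho_1/8)$, joined by the part of the circle $|z|^2=1+\rho_1^2/4$ on which $\rho\ge\rho_1$.

Every point of the closed unit disc that is not strictly inside $\Gamma$ satisfies (3.5). Since $\|B\|\le1$, the contour encloses the spectrum. Theorem 3.3, together with the bound $(|z|-1)^{-1}$ for $|z|>1$, gives

$$\|(zI-B)^{-1}\|\le\begin{cases}CN^2&\text{on }\Gamma_1,\\ C\rho^{-1}(N\sqrt\rho)^{d+1}&\text{on }\Gamma_2,\\ C&\text{on }\Gamma_3.\end{cases} \tag{4.2}$$

We turn to the size of $q_N$. For $\rho\le\rho_1$ we have $z=\cos\theta$, where $\theta=2\arcsin\xi$ and $\xi=\sqrt{\rho/2}\,e^{i\phi/2}$. On the disc $|\xi|\le\frac14$ the derivative of arcsin is within $0.04$ of 1, and arcsin is real on the real axis. Hence

$$\sqrt\rho\le|\theta|\le2\sqrt\rho\le1,$$

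and on $\Gamma_2$

$$|\operatorname{Im}\theta|\le\sqrt\rho\,\sin\Phi=\rho^{1/2+\alpha}+\frac1{4N}\le\frac{|\theta|}2. \tag{4.3}$$

Recall that $|\cos\zeta|$ and $|\sin\zeta|$ are at most $e^{|\operatorname{Im}\zeta|}$. On $\Gamma_1$ this gives $|q_N|\le e^{L+2C_2}$.

On $\Gamma_2$ we have $|z|\le1$, so $|q_N|\le|F|$. The double angle formula gives

$$F(z)=\Big(\frac{\sin2N\theta}{2N\sin\theta}\Big)^{d+4}\prod_{j=0}^J\cos(2^j\theta)^{m_j}.$$

Since $|\theta|\le1\le N|\theta|$, there is $j\in[0,J]$ for which $\zeta=2^j\theta$ satisfies $\frac12\le|\zeta|\le1$. By (4.3),

$$|\cos\zeta|^2=1-\sin^2(\operatorname{Re}\zeta)+\sinh^2(\operatorname{Im}\zeta)\le1-(0.72^2-0.53^2)|\zeta|^2\le e^{-1/20}.$$

For this $j$ we have $2^{-j}\ge\sqrt\rho$, and hence $m_j\ge N\rho^{(1+\alpha)/2}$. Bounding the other factors by exponentials, we find

$$|F(z)|\le C(N\sqrt\rho)^{-d-4}\exp\Big(C_2N\rho^{1/2+\alpha}-\tfrac1{40}N\rho^{(1+\alpha)/2}\Big)\le C(N\sqrt\rho)^{-d-4}.$$

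The last step uses the choice of $\rho_1$.

On $\Gamma_3$,

$$|1+z|^2=2+2|z|^2-\rho^2\le4-\rho_1^2/2.$$

Since $|T_k(z)|\le5^k$ for $|z|\le2$, we also have $|F|\le5^{C_2N}$ there. Choose $L$ so large that $|q_N|\le e^{-N}$ on $\Gamma_3$.

Represent $q_N(B)$ and $(I-B)q_N(B)$ by Cauchy integrals over $\Gamma$. The length of $\Gamma_1$ is at most $2\pi N^{-2}$. On $\Gamma_2$ we have $|dz|\le C\,d\rho$, because $\rho\Phi'(\rho)$ is bounded. By (4.2), the left side of (4.1) is at most

$$C+C\int_{N^{-2}}^{\rho_1}(N\sqrt\rho)^{2+(d+1)-(d+4)}\,\frac{d\rho}\rho+CN^2e^{-N}.$$

The integral is at most 2. ∎

The next two theorems bound the error. The first covers small drift, and in particular all of case (S).

**THEOREM 4.2.** There is $c>0$ with the following property. Let $0<\delta\le\frac12$ and

$$\eta\le c\sqrt\delta.$$

Then $N$ can be chosen so that a cycle of Cyclic JOR has at most $C\delta^{-1/2}$ steps and at least halves the error norm, for every system (2.2).

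**PROOF.** Let $N$ be the least power of two with $N\ge N_0$ and $N^2\delta\ge2C_3$. Then $N\le C\delta^{-1/2}$, so $N\eta\le\epsilon/4$ if $c$ is small. By (2.5) and (4.1), $\|q_N(B)\|/q_N(z_*)\le\frac12$. ∎

For larger drift we use $q_N$ as an inner iteration for a damped, shifted system.

**THEOREM 4.3.** Let

$$0<\delta\le\tfrac12,\qquad0\le\eta\le1.$$

Then there is a real polynomial $r$, depending only on $d,\kappa,\delta,\eta$, such that

$$r(z_*)=1,\qquad\deg r\le C\nu,\qquad\|r(B)\|\le\tfrac12\quad\text{for all }B\in\mathcal B(\eta).$$

**PROOF.** Let $N_1=\min(\epsilon/(4\eta),\delta^{-1/2})$, where $\epsilon/0=\infty$. If $N_1<2N_0$, then $1/\delta\le C\nu$, and the Jacobi polynomial $(z/z_*)^{\lceil1/\delta\rceil}$ suffices. Otherwise let $N$ be the largest power of two not exceeding $N_1$. Theorem 4.1 applies to this $N$.

Put $\Lambda=\max(6,16eC_3)$ and $\sigma=\Lambda/N^2$. Define

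$$G(z)=\frac\sigma{1+\sigma-z},\qquad M=\frac{1+G}2,\qquad\tilde q=\frac{q_N}{q_N(1+\sigma)},\qquad Z=-\frac{2\tilde q}G,$$

and let

$$p=M+(1-M)^2Z=\tfrac12+\tfrac12G(1-\tilde q)+\Big(1-\frac1{2G}\Big)\tilde q.$$

The pole of $G$ cancels, so $p$ is a real polynomial of degree at most $CN$.

We claim that the powers of $p(B)$ are bounded. In this part of the proof all functions are evaluated at $B$. We have $\|G\|\le1$ and $\|M\|\le1$. By (2.5) and (4.1),

$$\|Z\|\le2C_3/\Lambda\le1/(8e).$$

Expanding in powers of $G$ and using the binomial fact of Section 3, we get

$$\|M^l(I-M)\|\le(l+1)^{-1/2}.$$

For $1\le i\le k$ take $l=\lfloor(k-i)/(2i)\rfloor$. Then $l+1\ge k/(4i)$, and

$$\|M^{k-i}(I-M)^{2i}\|\le\|M^l(I-M)\|^{2i}\le(4i/k)^i.$$

All these matrices commute, and $\binom ki\le(ek/i)^i$. Hence

$$\|p(B)^k\|\le1+\sum_{i=1}^k(4e\|Z\|)^i\le2. \tag{4.4}$$

Next we evaluate $p$ at $z_*$. We have $\delta\le z_*-1\le2\delta\le\sigma/3$. Therefore $g=G(z_*)-1$ lies in $[\delta/\sigma,\frac12]$. Also $0<\tilde q(z_*)\le1$, so $|Z(z_*)|\le2$. It follows that

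$$p(z_*)\ge1+\frac g2-\frac{g^2}2\ge1+\frac{\delta N^2}{4\Lambda}.$$

Take $k=\lceil12\Lambda/(\delta N^2)\rceil$, so that $p(z_*)^k\ge4$. Let $r=p^k/p(z_*)^k$. By (4.4), $\|r(B)\|\le\frac12$. Since $\delta N^2\le1$,

$$\deg r\le\frac C{\delta N}\le\frac{C(\eta+\sqrt\delta)}\delta=C\nu.\qquad∎$$

**COMMENT.** The theorem applies to $B^T$ as well, so $r(B)$ has norm at most $\frac12$ in $\ell^1$. By interpolation the same holds in every $\ell^p$. In particular, GMRES reduces the Euclidean residual by $2^{-b}$ within $Cb\nu$ steps, even if it is restarted every $\deg r$ steps.

We now state the result in terms of diagonals. Band matrices and the five-point and seven-point difference matrices are special cases.

**THEOREM 4.4.** Let $k_1,\dots,k_d$ be distinct positive integers. Let $A$ be a real matrix of size $m$ with unit diagonal, whose other non-zero entries lie on the diagonals $\pm k_i$. Let

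$$|A_{j,j+k_i}|\le s_i,\qquad|A_{j,j-k_i}|\le t_i,\qquad s_i,t_i\ge\kappa,$$

$$\sum(s_i+t_i)=1-\delta,\qquad0<\delta\le\tfrac12,\qquad\eta=\frac{\sum|s_i-t_i|}{1-\delta}.$$

Then the iteration of Theorem 4.3 reduces the error norm by $2^{-b}$ in $Cb\nu$ steps, for every integer $b\ge1$. If $\eta\le c\sqrt\delta$, so does Cyclic JOR. The constants are independent of $m$ and of the $k_i$.

**PROOF.** Let $B=(I-A)/(1-\delta)$. Let $r$ be the polynomial of the iteration and $n$ its degree. Fix a row $j$ and put $\pi(x)=j+\sum k_ix_i$. On

$$\Omega=\{x\in\mathbb Z^d:|x|\le n,\ 1\le\pi(x)\le m\}$$

define $\tilde B_{xy}=B_{\pi(x),\pi(y)}$ for $x\sim y$, and $\tilde B_{xy}=0$ otherwise. Then $\tilde B\in\mathcal B(\eta)$, with majorant

$$P_{x,x+e_i}=\frac{s_i}{1-\delta},\qquad P_{x,x-e_i}=\frac{t_i}{1-\delta}.$$

Walks of length at most $n$ in $\{1,\dots,m\}$ that start at $j$ and have steps $\pm k_i$ correspond bijectively to lattice walks in $\Omega$ that start at 0. Hence

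$$(r(B)\psi)_j=\big(r(\tilde B)(\psi\circ\pi)\big)_0.$$

The right side has modulus at most $\frac12\|\psi\|$. Since $j$ was arbitrary, $\|r(B)\|\le\frac12$. Repeat the cycle $b$ times. ∎

**COMMENT.** For $d=1$ the bound $Cb\nu$ holds with an absolute constant and no condition involving $\kappa$. Indeed, if $\min(s,t)<\frac18$, then $\eta\ge\frac14$ and Jacobi already attains it. Thus every real tridiagonal system with $\frac12\le s+t<1$ is covered.

## 5. LOWER BOUNDS

Call a deterministic algorithm *$n$-local* if its output at $x$ depends on $\underline v$ only through the components $v_y$ with $|y-x|\le n$. It may be nonlinear, and it may depend on all of $A$. This includes $n$ rounds of nearest neighbor communication from a zero initial guess, with unlimited computation between rounds. The usual domain of dependence argument gives the following bound.

**THEOREM 5.1.** Let $P$ be a majorant of type (T) with $P_{00}=0$ and drift exactly $\eta$. Let $B$ be its restriction to a cube containing the ball $|x|\le n+1$, and let $A$ be given by (2.2). Define $\theta>0$ by

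$$(1-\delta)(\cosh\theta+\eta\sinh\theta)=1. \tag{5.1}$$

Suppose an $n$-local algorithm has error at most $2^{-b}\|\underline u\|$ for every $\underline v$. Then

$$n+1\ge\frac{b\ln2}\theta\ge\frac{b\nu}6.$$

**PROOF.** Let $\sigma_i=1$ if $P_{0,e_i}\ge P_{e_i,0}$, and $\sigma_i=-1$ otherwise. Put $u_x=\exp(\theta\sum\sigma_ix_i)$ for $|x|\le n+1$, and $u_x=0$ elsewhere.

By (5.1), $\underline v=A\underline u$ vanishes for $|x|\le n$. The outputs at 0 for the data $\underline v$ and $-\underline v$ therefore agree, while the true values are $1$ and $-1$. Hence

$$1\le2^{-b}\|\underline u\|=2^{-b}e^{\theta(n+1)}.$$

Finally, (5.1) implies $\theta^2/2+\eta\theta\le2\delta$. Thus

$$\frac1\theta\ge\frac12\max\Big(\frac1{\sqrt\delta},\frac\eta\delta\Big)\ge\frac\nu4.\qquad∎$$

**COMMENT.** The bound also holds for GMRES started from zero, since $A^k\underline v$ vanishes at 0 for $k\le n$.

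For $d=1$, let $a_-<a_+$ be the zeros of Traub's quadratic $tx^2-x+s$. Equation (5.1) says that

$$e^{-\theta}=\max(a_-,1/a_+).$$

This is exactly the slowest of the convergence factors in Theorem 3.4 of Traub [73].

The next two examples concern polynomials chosen before the matrix is known.

**THEOREM 5.2.** Let $r$ have degree at most $n$, with $r(z_*)=1$. Let $B$ range over complex tridiagonal matrices with zero diagonal and entries of modulus at most $\frac12$. Then

$$\sup_B\|r(B)\|\ge(1-\delta)^n,$$

and Jacobi attains equality.

**PROOF.** Set all entries on both off-diagonals equal to $\zeta/2$, where $|\zeta|=1$. The matrix of size $m$ has the eigenvalue $\zeta\cos(\pi/(m+1))$. The supremum is therefore at least $\max_{|\zeta|=1}|r(\zeta)|$. By the maximum principle for $r(z)/z^n$ outside the unit disc, this is at least $z_*^{-n}$. For Jacobi, $\|(B/z_*)^n\|\le(1-\delta)^n$. ∎

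**THEOREM 5.3.** Let $r$ be as in Theorem 5.2, and let $d=2$. Let $B$ range over the union of the classes $\mathcal B(0)$ for all $\kappa>0$. Then

$$\sup_B\|r(B)\|\ge\exp(-C'n\delta^{2/3}),$$

where $C'$ is an absolute constant.

**PROOF.** On $\Omega=\{0,1\}^2$ take

$$B=\xi\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I+\xi'\,I\otimes\begin{pmatrix}0&1\\-1&0\end{pmatrix},$$

where $\xi,\xi'$ are real and $|\xi|+|\xi'|<1$. For small $\kappa$ this matrix has a symmetric majorant: give each lattice edge the weight $|B_{xy}|+\kappa$, and put the rest of each row on the diagonal.

The matrix has the eigenvalue $\xi+i\xi'$. The supremum is thus at least the maximum of $|r|$ on the square $\mathcal S$ with vertices $\pm1,\pm i$. The Bernstein–Walsh inequality (see Ransford [95]) states that

$$|r(z_*)|\le e^{ng(z_*)}\max_{\mathcal S}|r|,$$

where $g$ is the Green function of the exterior of $\mathcal S$ with pole at infinity. The exterior angle at 1 is $3\pi/2$, so the Schwarz–Christoffel formula gives $g(z_*)\le C'\delta^{2/3}$. ∎

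## 6. COMPARISON OF THE ALGORITHMS

Table 6.1 gives the order of the worst case number of steps needed to gain $b$ bits when the drift is zero. The entries for Parallel Gauss are computed from its convergence factors, as in Section 6 of Traub [73]. His estimates use only moduli, so they hold for complex matrices too.

**Table 6.1. Steps Needed to Gain $b$ Bits, $\eta=0$**

| Class | Jacobi | Best fixed polynomial iteration | Parallel Gauss |
|---|---|---|---|
| Real tridiagonal, $s=t$ | $b/\delta$ | $b/\sqrt\delta$ | $b/\sqrt\delta$ |
| Complex tridiagonal, $s=t$ | $b/\delta$ | $b/\delta$ | $b/\sqrt\delta$ |
| Real grid, $d\ge2$ and $\kappa$ fixed | $b/\delta$ | $b/\sqrt\delta$ | not covered |
| Real grid, $d=2$, case (S), $\kappa$ unrestricted | $b/\delta$ | at least $b/\delta^{2/3}$ | not covered |

We draw four conclusions.

1. Among local algorithms, the rate of Parallel Gauss can be improved by at most a constant factor.

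2. On Traub's real class, a polynomial iteration attains the same order. For $s=t$ it is enough to vary the JOR parameter through a fixed cycle.

3. For real systems with $d$ and $\kappa$ fixed, the optimal order is $b\nu$ in every dimension, with no logarithmic loss. In case (S) the constant cannot be made independent of $\kappa$.

4. On the complex tridiagonal class with $s=t$, multiplicative splitting has a rate better by order $\delta^{-1/2}$ than every fixed polynomial iteration.

These conclusions concern orders of growth in exact arithmetic. The constants produced by our proofs are large and have not been evaluated, and we have performed no numerical experiments. Our iterations need a lower bound for $\delta$, which Parallel Gauss does not. They are guaranteed to reduce the error over a cycle, but not at each step. Finding short cycles, and orderings of the parameters that control rounding error, remains open.
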